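# A randomized linear time algorithm for bin packing with polynomially bounded integer weights: absolute factor 3/2 and additive error $O(\mathrm{opt}^{0.477})$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized algorithm which packs $n$ objects in $O(n)$ worst-case time on a word RAM, provided the weights and the bin capacity are integers bounded by a polynomial in $n$. It never uses more than $\frac32\,\mathrm{opt}$ bins, and with probability at least $1-1/n$ it uses only $\mathrm{opt}+O(\mathrm{opt}^{0.477})$ bins. The exponent results from a reduction to $(\min,+)$-convolution, combined with a recent subquadratic algorithm for that problem. Any truly subquadratic deterministic convolution algorithm yields an exponent below $\frac12$.

*Keywords:* Bin packing; Approximation algorithm; Linear time; Additive error; $(\min,+)$-convolution

## 1. Introduction

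In the bin packing problem, $n$ weighted objects have to be distributed over as few bins of a given capacity as possible. Let $\mathrm{opt}$ be the least number of bins that suffices. Computing it is NP-hard, so one asks how close a fast algorithm can come.

Two measures of quality concern us. The *absolute approximation factor* bounds the quotient of the number of bins used and $\mathrm{opt}$. It cannot be smaller than $\frac32$ in polynomial time unless $P=NP$. Berghammer and Reuter [4] attain $\frac32$ in linear time, as do Zhang, Cai and Wong [21]. But the lower bound stems from instances with two bins and says little about large instances. For these the *additive error*, the number of bins used minus $\mathrm{opt}$, is more informative.

In polynomial time, Karmarkar and Karp [15] achieve the additive error $O(\log^2\mathrm{opt})$, and Hoberg and Rothvoss [12] achieve $O(\log \mathrm{opt})$. A constant error is NP-hard to obtain [18]. The guarantees known for linear time are much weaker. There are algorithms with asymptotic factors $\frac43$ [16], $\frac54$ [2], and $1+\varepsilon$ for fixed $\varepsilon$ [10], all of which allow an error proportional to $\mathrm{opt}$. The fastest fully polynomial scheme we know in the literature is that of Jansen and Kraft [13]. It uses $(1+\varepsilon)\mathrm{opt}+O(\log^2\frac1\varepsilon)$ bins and takes $O(\varepsilon^{-5}\log^4\frac1\varepsilon+n\log\frac1\varepsilon)$ time. Even if the second summand is ignored, a linear time budget leaves an error bound of about $\mathrm{opt}^{4/5}$ when $\mathrm{opt}=\Theta(n)$. More generally, a method that needs $\varepsilon^{-2}$ steps for relative accuracy $\varepsilon$, such as plain sampling or plain multiplicative weights, cannot get below $\sqrt{\mathrm{opt}}$ on these instances.

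We keep the running time and the absolute factor of [4] and obtain, with high probability, the additive error $O(\mathrm{opt}^{0.477})$. Unlike the algorithm of [4], ours is randomized and requires polynomially bounded integer data on a word RAM. Some such change of model is unavoidable, since $O(n)$ yes/no tests on the weights do not even permit the error $o(\mathrm{opt})$ (see Section 6). As a subroutine we use truly subquadratic $(\min,+)$-convolution, which follows from the work of Alman and Vassilevska Williams [1]. The value $0.477$ rests on the convolution exponent stated in [22].

Fast convolution is known to accelerate knapsack approximation; see, e.g., [7]. This alone does not suffice here, because the usual schemes for bin packing solve many knapsack instances one after the other. Our algorithm works as follows. We describe a packing by the intervals which the objects occupy inside their bins, as in arc-flow models [20]. The resulting linear program is solved to accuracy about $1/\tau$ by $\tau$ steps of the stochastic mirror-prox method [17,14]. Two devices bring the total cost below $\tau^2$. First, only a small pool of intervals is kept. It consists of random samples and of the intervals which have outperformed these samples, and the latter are found by convolution. This rule is related to Clarkson's method [8] and to the pools of experts of Peng and Rubinstein [19]. Second, the pool is stored in a geometric data structure from which stratified samples can be drawn, so that a step costs less than $\tau$ operations on average.

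Section 2 specifies the problem and states the main theorem. Section 3 presents the algorithm for the linear program and proves its correctness. Section 4 refines it to subquadratic running time, and Section 5 derives the final packing algorithm.

## 2. The problem specification

An instance consists of a set $U$ of $n$ objects, a weight function $w$, and a capacity $c$. Our precondition is that, for a fixed constant $C$,
$$c\in\mathbb N,\qquad c\le n^C,\qquad \forall o\in U:\ w(o)\in\{1,\dots,c\}. \tag{1}$$
The machine is a word RAM with $O(\log n)$-bit words and access to random words. As in [4], the result $P$ has to satisfy the postcondition
$$P\text{ is a partition of }U,\qquad \forall X\in P:\ w(X)\le c,\qquad |P|\le\tfrac32\,\mathrm{opt}. \tag{2}$$
A *solution* is a set $P$ with the first two of these properties.

The $(\min,+)$-convolution of two sequences $(a_i)$ and $(b_j)$ of length $r$ consists of the numbers $\min_{i+j=k}(a_i+b_j)$. Call $\delta\in(0,\frac13]$ *admissible* if, for integers of absolute value $r^{O(1)}$, the convolution can be computed deterministically in time $r^{2-\delta}\log^{O(1)}r$.

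**Theorem 2.1.** *Fix $C$, an admissible $\delta$, and*
$$\beta>\frac{1+4\delta}{2+9\delta}.$$
*There is a randomized algorithm which, under precondition (1), always stops after $O(n)$ steps, always establishes (2), and with probability at least $1-1/n$ achieves*
$$|P|\le \mathrm{opt}+O(\mathrm{opt}^{\beta}). \tag{3}$$

By [1, Theorem 2], the $(\min,+)$-product of $r\times r$ matrices with polynomially bounded integer entries can be computed deterministically in time $O(r^{2.9995})$. By [5, Theorem 13], a convolution of length $r$ costs $O(\sqrt r)$ such products of order $\sqrt r$ and $O(r^{3/2})$ further steps. Hence $\delta=0.00025$ is admissible, which already permits $\beta<\frac12$. According to [22, Lemma 3.9], integer convolution has the deterministic exponent $1.8340$, up to factors polynomial in $\log r$ and the bit length. Thus $\delta=0.166$ is admissible. Since $1.664/3.494<0.477$, we may take $\beta=0.477$.

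We use two further results from the literature. A solution satisfying (2) can be computed in linear time [4], and a solution with $\mathrm{opt}+O(\log^2(\mathrm{opt}+1))$ bins can be computed in polynomial time [15].

Let $m$ be the number of bins used by the algorithm of [4], so that $\mathrm{opt}\le m\le\frac32\mathrm{opt}$ and $m\le n$. Throughout, we put
$$\ell=\lfloor\log_2c\rfloor+1,\qquad M=\ell^2m,\qquad \sigma=\frac{\delta}{1+5\delta}\le\frac18,\qquad \tau=T^D .$$
The integer constant $D\ge1$ and the integer $T=n^{\Theta(1)}$ will be chosen in Section 5. The notation $\tilde O$ hides powers of $\log n$, whose exponents may depend on $D$. The maximum norm is denoted by $\|\cdot\|$. We may assume that $n$ is large, since for bounded $n$ condition (2) implies (3).

## 3. An algorithm for fractional solutions

A *column* is a triple $z=(a,b,k)$ of integers with $0\le a\le b\le c$ and $0\le k<\ell$. It stands for the part $(a,b]$ of a bin, divided into $2^k$ *slots* of size $(b-a)/2^k$. Let $n(s)$ be the number of objects of weight at least $s$, and let $\hat s$ be the largest power of two not exceeding $s$.

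Given a budget of $B\le m$ bins, we define a matrix $K$ and a vector $d$ with $2c$ rows. For $j,s\in\{1,\dots,c\}$, let
$$
\begin{aligned}
K(j,z)&=\mathbf 1[a<j\le b], & d(j)&=-B/M,\\
K(c+s,z)&=-\frac{2^k\hat s}{c}\,\mathbf 1[2^ks\le b-a],\quad & d(c+s)&=\frac{\hat s\,n(s)}{cM}.
\end{aligned}
$$
Put $A(i,z)=K(i,z)+d(i)$. All entries of $K$, $d$ and $A$ lie in $[-1,1]$, because $\hat s\,n(s)\le w(U)\le cm$.

If $x$ is the empirical distribution of $M$ columns, then $Ax\le0$ says that each position $j$ is covered at most $B$ times and that there are at least $n(s)$ slots of size at least $s$. The following proof starts with the support argument of Eisenbrand and Shmonin [9].

**Theorem 3.1.** *If $\mathrm{opt}\le B\le m$, then some probability distribution $x^*$ on the columns satisfies $Ax^*\le0$.*

**Proof.** A *pattern* is a vector $f$ of $c$ non-negative integers with $\sum_s sf_s\le c$. If $f$ has more than $\ell$ non-zero entries, then two distinct subsets $X,Y$ of its support have the same sum. In that case $f$ is the midpoint of the patterns $f\pm(\mathbf 1_X-\mathbf 1_Y)$. So every vertex of the convex hull of the patterns has at most $\ell$ non-zero entries.

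Replace each bin of an optimal solution by a random vertex whose expectation is the pattern of that bin. Split each multiplicity $f_s$ into distinct powers of two, and place the resulting groups of equal weights side by side in $(0,c]$. This gives at most $\ell^2$ columns per bin. Add copies of $(0,0,0)$ until there are $M$ columns. Every position is covered at most $\mathrm{opt}$ times, and the expected number of slots of size at least $s$ is $n(s)$. Let $x^*$ be the expected empirical distribution. $\square$

The next program maintains a positive weight for each row and a *pool*, which is a multiset of positively weighted columns. Products and exponentials of vectors are taken entrywise.

```
FRACTIONAL(B)
  give every row weight 1;  pool := ∅;
  for t := 1 to τ do
    INSERT(t − 1);
    p′ := normalized row weights;      x′ := normalized pool weights;
    u′ := estimate of A x′;            v′ := estimate of Aᵀp′;
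    p  := p′·exp(u′/2), normalized;    x  := x′·exp(−v′/2), normalized;
    u_t := estimate of A x;            v_t := estimate of Aᵀp;
    multiply the row weights by exp(u_t/2);
    multiply the pool weights by exp(−v_t/2) od;
  return x̄ := (x̂_1 + … + x̂_τ)/τ
```

The estimates have the form $u_t=K\hat x_t+\hat d_t$ and $v_t=A^{\mathsf T}\hat p_t$, and likewise for $u'$ and $v'$. Here $\hat x_t$ and $\hat p_t$ are random probability distributions of small support. With $g=\lceil\sqrt\tau\rceil$ and a fresh uniform $\xi\in[0,1)$, we put $\hat d_t(i)=\lfloor g\,d(i)+\xi\rfloor/g$. In Section 4 we ensure that the error vector $\epsilon$ of each estimate, conditioned on everything computed before it, satisfies
$$\|\mathbb E\,\epsilon\|=\tilde O(1/\tau),\qquad \mathbb E\,\|\epsilon\|^2=\tilde O(1/\tau). \tag{4}$$

To describe INSERT we need some notation. For an interval $I$ of steps, let $Y_I=\sum_{t\in I}\hat p_t$. We call $V_I=\sum_{t\in I}v_t$ the *loss* during $I$. By the definition of $A$,
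$$V_I(a,b,k)=F_I(b)-F_I(a)-G_{I,k}(b-a)+\langle Y_I,d\rangle, \tag{5}$$
where
$$F_I(j)=\sum_{1\le i\le j}Y_I(i),\qquad G_{I,k}(j)=\sum_{s:\,2^ks\le j}Y_I(c+s)\,\frac{2^k\hat s}{c}.$$
These are non-decreasing functions from $\{0,\dots,c\}$ to $[0,|I|]$. Let $V_I^{(h)}$ be obtained from (5) by rounding the values of $F_I$ and $G_{I,k}$ down to multiples of $1/h$. Then
$$-2/h<V_I-V_I^{(h)}<1/h. \tag{6}$$

The *grid* $\Gamma_I$ is obtained as follows. Start with $(0,c]$. As long as some part $(a,b]$ has $b-a>1$ and $F_I(b)-F_I(a)>1$, split it at $\lfloor(a+b)/2\rfloor$. Let $\Gamma_I$ be the set of all endpoints. There are at most $\ell$ levels of splitting, with at most $|I|$ splits on each, so $|\Gamma_I|\le2+\ell|I|$. Enlarging $I$ refines the grid.

Let $z^I$ arise from $z=(a,b,k)$ by rounding $a$ down and $b$ up to $\Gamma_I$. Each of the two roundings changes the value of $F_I$ by at most 1, and the functions $G$ are non-decreasing. Therefore
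$$V_{I'}(z^I)\le V_{I'}(z)+2\qquad\text{for all intervals }I'\subseteq I. \tag{7}$$

Arrange the steps $1,\dots,\tau$ as the leaves of a complete $T$-ary tree of depth $D$. An inner node is an interval $J=(t_J,t_J+\lambda]$. Its *checkpoints* are the times $t_J+j\lambda/T$ with $0\le j\le T$. For a checkpoint $t$, let $\Omega_{J,t}$ be the set of columns with $a,b\in\Gamma_{(t_J,t]}$. It has $\tilde O(\lambda^2)$ elements.

The call INSERT$(t)$ performs the following two actions for each inner node $J$ which has $t$ as a checkpoint.

* **(I1)** Draw a list $R_{J,t}$ of $\lceil\lambda^{-4\sigma}|\Omega_{J,t}|\rceil$ independent uniform elements of $\Omega_{J,t}$, and insert them into the pool.
* **(I2)** For each checkpoint $t'<t$ of $J$, insert every $z\in\Omega_{J,t'}$ with
$$V^{(1)}_{(t',t]}(z)<\min\{V^{(1)}_{(t',t]}(z'):z'\in R_{J,t'}\}. \tag{8}$$

A column which is already present receives a further copy. Every call inserts something, and the total number of insertions is at most $\tilde O(T^2\tau^2)\le\tau^5$. At time 0, the new entries get weight 1. Later they get any weight between $W/(2\tau^5)$ and $2W/\tau^5$, where $W$ is the total weight of the pool before the call.

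The decisive property of this rule is that every column can be imitated by a short sequence of pool entries.

**Theorem 3.2.** *In every execution and for every column $z$, the interval $(0,\tau]$ can be divided into $\tilde O(1)$ pieces $I=(t,t']$ such that, for each piece, some column $y$ inserted at time $t$ has $V_I(y)\le V_I(z)+5$.*

**Proof.** Call such a piece *good*. We show by induction that a node of height $j$ can be divided into at most $(8\ell+4)^j$ good pieces. A leaf is good, since $\|v_t\|\le1$ and every call inserts something.

Let $J$ be an inner node. As $t$ passes through its checkpoints, the column $z^{(t_J,t]}$ changes at most $2\ell$ times, because each change requires a split of a part containing one of the two ends of $z$. Thus the checkpoints form at most $2\ell+1$ maximal runs on which this column is constant. Between consecutive runs lies one child of $J$, to which we apply the induction hypothesis.

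Consider a run from $t_1$ to $t_2>t_1$ with constant column $y\in\Omega_{J,t_1}$. By (7), $V_I(y)\le V_I(z)+2$ for all $I\subseteq(t_1,t_2]$. Suppose that $y$ fails (8) for $t'=t_1$ and a checkpoint $t\in(t_1,t_2]$. By (6), some $z'\in R_{J,t_1}$ then has
$$V_{(t_1,t]}(z')\le V_{(t_1,t]}(y)+3\le V_{(t_1,t]}(z)+5,$$
so $(t_1,t]$ is good.

If $y$ fails at all these checkpoints, the whole interval $(t_1,t_2]$ is good. Otherwise, let $t$ be the first one at which $y$ satisfies (8), and let $t^-$ be the preceding checkpoint. Then $(t_1,t^-]$ is empty or good. The interval $(t^-,t]$ is a child of $J$. Finally, $(t,t_2]$ is empty or good, because (I2) inserts $y$ at time $t$.

Altogether, each run accounts for at most two good pieces and two children. This proves the claim. $\square$

We now combine this with the usual analysis of mirror-prox. Switches between pool entries are paid for as in tracking the best expert [11].

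**Theorem 3.3.** *If $\mathrm{opt}\le B\le m$ and the estimates satisfy (4), then*
$$\mathbb E\max\{0,\max_i(A\bar x)_i\}=\tilde O(1/\tau).$$

**Proof.** Let $p'$ be a distribution, let $f,f'$ be vectors, and let $p$ be the distribution proportional to $p'e^{f'}$. Hoeffding's lemma and Pinsker's inequality give
$$
\begin{aligned}
\ln\langle p',e^f\rangle&=\langle p,f'\rangle-\mathrm{KL}(p\,\|\,p')+\ln\langle p,e^{f-f'}\rangle\\
&\le\langle p,f\rangle+\tfrac12\|f-f'\|^2-\tfrac12\|p-p'\|_1^2 .
\end{aligned}
$$
In step $t$, apply this to the rows with $(f,f')=(u_t/2,u'/2)$ and to the pool with $(f,f')=(-v_t/2,-v'/2)$. Let $E_t$ be the sum of the squared norms of the four estimation errors of this step. As the entries of $A$ lie in $[-1,1]$,
$$\tfrac18\|u_t-u'\|^2+\tfrac18\|v_t-v'\|^2\le\tfrac38\left(\|x-x'\|_1^2+\|p-p'\|_1^2+E_t\right).$$
Hence the two multiplications increase the sum of the logarithms of total row weight and total pool weight by at most $(\zeta_t+E_t)/2$, where
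$$\zeta_t=\langle p,u_t\rangle-\langle x,v_t\rangle=\langle p,u_t-Ax\rangle-\langle x,v_t-A^{\mathsf T}p\rangle .$$
All insertions after time 0 together increase the logarithm of the pool weight by at most 2.

Let $W_t$ be the pool weight after INSERT$(t)$, and let $W_\tau$ be the final pool weight. The total row weight is initially $2c$, and at the end row $i$ has weight $\exp(\frac12\sum_tu_t(i))$. Summation therefore yields
$$\tfrac12\max_i\sum_tu_t(i)+\ln\frac{W_\tau}{W_0}\le\ln(2c)+2+\tfrac12\sum_t(\zeta_t+E_t). \tag{9}$$

By Theorem 3.1, $\langle x^*,V_{(0,\tau]}\rangle=\sum_t\langle\hat p_t,Ax^*\rangle\le0$. So some column $z$ has $V_{(0,\tau]}(z)\le0$. An entry inserted at time $t$ starts with weight at least $W_t/(2e^2\tau^5)$. For each piece $I=(t,t']$ of Theorem 3.2 we thus have
$$W_{t'}\ge\frac{W_t}{2e^2\tau^5}\,e^{-(V_I(z)+5)/2}.$$
Multiplying these inequalities shows $\ln(W_\tau/W_0)\ge-\tilde O(1)$.

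By (4), $\mathbb E\sum_tE_t=\tilde O(1)$. The conditional mean of each $\zeta_t$ is $\tilde O(1/\tau)$ in absolute value, and its conditional second moment is $\tilde O(1/\tau)$. Since martingale differences are orthogonal, $\mathbb E|\sum_t\zeta_t|=\tilde O(1)$. Now (9) shows that the positive part of $\max_i\sum_tu_t(i)$ has expectation $\tilde O(1)$.

Finally, $\tau A\bar x=\sum_tu_t-\sum_t(\hat d_t-d)$. The vectors $\hat d_t-d$ are independent, have mean zero, and have norm at most $1/\sqrt\tau$. By Hoeffding's inequality and a union bound over the rows, the expected norm of their sum is $\tilde O(1)$. $\square$

## 4. Refinement to a subquadratic algorithm

We now implement FRACTIONAL in expected time $\tilde O(T^2\tau^{2-\sigma})$. The distributions $\hat p_t$ will have at most $g$ atoms. After sorting the atoms of $Y_I$ and forming prefix sums, which takes $\tilde O(g|I|)$ time, we can evaluate $F_I$, $G_{I,k}$, $V_I$ and $V_I^{(h)}$ in time $\tilde O(1)$. Their jumps, and the grid $\Gamma_I$, are then found by binary search.

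We begin with INSERT, the only place where convolution is used.

**Theorem 4.1.** *The final size $N$ of the pool satisfies $\mathbb EN=\tilde O(T^2\tau^{2-4\sigma})$. All columns to be inserted can be found in total expected time $\tilde O(T^2\tau^{2-\sigma})$.*

**Proof.** Fix a node $J$ of length $\lambda$ and checkpoints $t'<t$ of $J$. Write $I=(t',t]$ and $\Omega=\Omega_{J,t'}$.

First we count the columns satisfying (8). The set $\Omega$ is determined before $R_{J,t'}$ is drawn, whereas the loss may depend on this sample. However, a non-decreasing function from $\{0,\dots,c\}$ to $\{0,\dots,\lambda\}$ is described by $\lambda$ thresholds. Up to an additive constant there are thus at most $H=(c+2)^{\lambda(\ell+1)}$ possible functions $V_I^{(1)}$. Put
$$X=\lceil\lambda^{4\sigma}\ln(H|\Omega|)\rceil=\tilde O(\lambda^{1+4\sigma}).$$
If $X\le|\Omega|$, fix for each possible function a set of $X$ columns of $\Omega$ on which it is smallest. The sample misses one such set with probability at most $\exp(-X\lambda^{-4\sigma})$. So it meets all of them with probability at least $1-1/|\Omega|$, and then fewer than $X$ columns satisfy (8). The expected number of these columns is therefore at most $X+1$. This is trivially true if $X>|\Omega|$.

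Next we list these columns, separately for each $k$. Let $\varphi=\lfloor F_I\rfloor$. Since $\lfloor G_{I,k}\rfloor$ is non-decreasing, the conjunction of $a\le b$ and (8) has the form
$$b-a\ge\Lambda(\varphi(b)-\varphi(a)).$$
The table $\Lambda$ has $O(\lambda)$ entries in $\{0,\dots,c+1\}$, each found by binary search.

For $0\le i\le\lambda$, let $a_i$ and $b_i$ be the least and the greatest point of $\Gamma_{(t_J,t']}$ at which $\varphi$ equals $i$. If there is no such point, put $a_i=2c+1$ and $b_i=-c-1$. A wanted column with $\varphi(a)=i$ and $\varphi(b)=j$ exists if and only if
$$b_j-a_i\ge\Lambda(j-i). \tag{10}$$

Divide the indices into blocks of length $r=\lceil\lambda^{1-5\sigma}\rceil$, padding the last block with the default values. For each pair of blocks, one convolution computes the maximum of $b_j-a_i$ for every difference $j-i$, after one sequence has been reversed and negated. Its entries are bounded by $r^{O(1)}$, since $r\ge T^{3/8}=n^{\Omega(1)}$.

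Whenever such a maximum reaches $\Lambda(j-i)$, inspect the at most $r$ pairs with this difference in the two blocks. For each pair satisfying (10), list the wanted columns by walking upwards from $a_i$ and downwards from $b_j$ through the sorted grid points with these values of $\varphi$. This takes time proportional to their number.

Every inspection yields at least one new column. Since $\delta(1-5\sigma)=\sigma$, the expected time is
$$\tilde O\left((\lambda/r)^2r^{2-\delta}+rX+g\lambda\right)=\tilde O(\lambda^{2-\sigma}+g\lambda).$$

Each node has $O(T^2)$ pairs of checkpoints. On each of the $D$ levels there are $\tau/\lambda$ nodes of length $\lambda\le\tau$. Each sample in (I1) has size $\tilde O(\lambda^{2-4\sigma})$, and $1+4\sigma\le2-4\sigma$. Summing over all nodes proves both claims. $\square$

The pool is still too large to be read in every step. A *cut* is the set of all columns with a given $k$ for which one specified quantity among $a$, $b$, $b-a$ is at most a given integer. The following structure uses the pairing construction for paths of low crossing number [6], which is elementary in our special case.

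**Theorem 4.2.** *A multiset of at most $N\le n^{O(1)}$ weighted columns can be maintained so that an insertion takes amortized time $\tilde O(1)$, and summing or scaling the weights in a cut takes time $\tilde O(\sqrt N)$.*

*Let $y$ be the distribution given by the current weights. For an integer $\kappa\ge2$ and a number $S\ge1$, one can draw in time $\tilde O(\kappa\sqrt N+\kappa^2+S)$ a list of at most $S+\tilde O(\kappa^2)$ columns, together with a distribution $\mu$ on this list whose entries are at most $1/S$, such that the following holds. For any fixed function $\rho$ from the columns to $[1-1/\kappa,\,1+1/\kappa]$, let $f$ range over $\rho$ and the $2c$ functions $\rho K(i,\cdot)$. Then*
$$\mathbb E\langle\mu,f\rangle=\langle y,f\rangle,\qquad \mathbb E\max_f\langle\mu-y,f\rangle^2=\tilde O\left(\frac1{\kappa S}\right). \tag{11}$$

**Proof.** We store the $\ell$ classes of columns with equal $k$ separately and regard each column as the point $(a,b)$.

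Given weights on a class and an integer $h\ge1$, take the $h-1$ quantiles of $a$ as singletons, together with the intervals that remain. This divides the integers into fewer than $2h$ *slices*. Each slice is a single integer or carries at most the fraction $1/h$ of the weight. Do the same for $b$ and for $b-a$. The slice boundaries are fewer than $6h$ lines, so they divide the plane into at most $22h^2$ *cells*. A cut can split only cells lying in one slice, and this slice is not a single integer.

We claim that $N$ points can be ordered so that membership in any cut alternates only $O(\sqrt N)$ times. For $N\ge44$, use unit weights and $h=\lfloor\sqrt{N/44}\rfloor$. There are at most $N/2$ cells, so at least $N/4$ disjoint pairs can be formed inside cells. Remove one point of each pair, order the rest recursively, and put each removed point next to its partner. A cut separates at most $N/h$ pairs. Each of these adds at most two alternations, and the other pairs add none. The bound thus obeys the recurrence $Q(N)\le Q(\lfloor 3N/4\rfloor)+O(\sqrt N)$, which proves the claim. The construction takes $\tilde O(N)$ time.

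Build a balanced binary tree over this order. Each node stores its total weight, a deferred multiplier, and the minima and maxima of $a$, $b$, $b-a$. A node split by a cut contains an alternation. Hence a descent decomposes the cut into subtrees in time $\tilde O(\sqrt N)$, which suffices for summing and scaling. For insertions, keep $O(\log N)$ such trees whose sizes are distinct powers of two, and merge trees of equal size by rebuilding [3].

To draw the list, form the cells of each class for the current weights and $h=\kappa$. The quantiles are found by binary search with cut sums. The slice boundaries break the stored orders into $\tilde O(\kappa\sqrt N)$ subtrees, each inside one cell. Group these subtrees by cell. From each cell $Q$ of mass $y(Q)>0$, draw $\lceil Sy(Q)\rceil$ independent columns according to $y$ conditioned on $Q$, and give each the mass $y(Q)/\lceil Sy(Q)\rceil$. Each draw takes $\tilde O(1)$ time. This gives the claims on time, length, entries and expectation.

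On each class, $K(i,\cdot)$ is determined by at most two cuts. It is therefore constant on every cell outside a family of total mass at most $2/\kappa$. Consequently $f$ varies by at most 2 on the cells of this family, and by at most $2/\kappa$ on the others. The independent summands of $\langle\mu,f\rangle$ thus have ranges whose squared lengths add up to at most
$$\frac1S\left(\frac8\kappa+\frac4{\kappa^2}\right).$$
Hoeffding's inequality and a union bound over the $2c+1$ functions give (11). $\square$

**Theorem 4.3.** *FRACTIONAL can be implemented so that (4) holds, its expected running time is $\tilde O(T^2\tau^{2-\sigma})$, and $\bar x$ has $\tilde O(\tau^{2-\sigma})$ atoms.*

**Proof.** Let $\kappa=\lceil\tau^\sigma\rceil$ and $S=\tau^{1-\sigma}$. Then $\kappa S\ge\tau$ and $\kappa^2+g=O(S)$.

*The pool.* After step $t$, an entry with column $z$ has weight $\omega\exp(-V_{(0,t]}(z)/2)$, where $\omega$ is fixed at its insertion. The binary expansion of $t$ divides $(0,t]$ into $O(\log\tau)$ dyadic intervals $I$. In the structure of Theorem 4.2 we store a *proxy weight*, in which $V_{(0,t]}$ is replaced by the sum of the $V_I^{(h)}$ over these intervals. For the distribution $x$ we temporarily include the loss $v'$, rounded in the same way.

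By (6), a suitable $h=\Theta(\kappa\log\tau)$ keeps the ratio $\rho(z)$ of true weight to proxy weight in $[1-1/\kappa,1+1/\kappa]$. This ratio can be evaluated in time $\tilde O(1)$. The total proxy weight, divided by $\tau^5$, is a legal true weight for new entries.

Including or removing one $V_I^{(h)}$ takes $\tilde O(h|I|)$ scalings of cuts, since each rounded function in (5) has at most $h|I|$ jumps. Every dyadic interval enters and leaves at most once, and their total length is $O(\tau\log\tau)$. Thus the proxy weights are maintained in total time $\tilde O(\kappa\tau\sqrt N+g\tau+N)$.

*Estimates of $Ax$ and $Ax'$.* Let $y$ be the proxy distribution, so that $x=\rho y/\langle y,\rho\rangle$. Draw $\mu$ by Theorem 4.2 and put $\hat x=\rho\mu/H$, where $H=\langle\mu,\rho\rangle\ge\frac12$. Then
$$(K\hat x-Kx)_i=\frac{X_i}{H},\qquad X_i=\big\langle\mu,\ \rho\,(K(i,\cdot)-(Kx)_i)\big\rangle .$$
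By (11), $\mathbb EX_i=0$, and both $\mathbb E\max_iX_i^2$ and $\operatorname{Var}H$ are $\tilde O(1/\tau)$. This bounds the second moment of the error. For its mean we obtain
$$\left|\mathbb E\frac{X_i}H\right|=\left|\mathbb E\left[X_i\left(\frac1H-\frac1{\mathbb EH}\right)\right]\right|\le4\sqrt{\mathbb EX_i^2\cdot\operatorname{Var}H}=\tilde O(1/\tau).$$
The additional error $\hat d-d$ has mean zero and norm at most $1/g$. So (4) holds. One estimate takes $\tilde O(\kappa\sqrt N+S)$ time and has $\tilde O(S)$ atoms. The same procedure applies to $x'$.

*The rows.* As a function of the row index, $K\hat x$ has $\tilde O(S)$ constant pieces. The vector $d$ is constant on the first $c$ rows and monotone on each range where $\hat s$ is constant. Hence $\hat d$ has $O(g\ell)$ constant pieces. They are found by binary search, using the sorted list of object weights, which we prepare once in Section 5.

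Keep the row weights in a binary tree over $\{1,\dots,2c\}$ with deferred multipliers, whose nodes are created on demand. An update, including the temporary one for $p$, then costs $\tilde O(S)$.

*Estimates of $A^{\mathsf T}p$ and $A^{\mathsf T}p'$.* Draw a uniform $\xi\in[0,1)$. Let $\hat p$ put mass $1/g$ on the $(j+\xi)/g$-quantile of $p$ for each $j=0,\dots,g-1$. This takes $\tilde O(g)$ time. We have $\mathbb E\hat p=p$, and the prefix sums of $\hat p$ and $p$ differ by at most $1/g$. Each column of $A$ has total variation $O(\ell)$ along the rows. Summation by parts gives $\|A^{\mathsf T}(\hat p-p)\|=O(\ell/g)$, and (4) follows.

*Total time.* By Theorem 4.1, $\mathbb E\sqrt N=\tilde O(T\tau^{1-2\sigma})$. All the work above therefore takes expected time
$$\tilde O(\kappa\tau\,\mathbb E\sqrt N+\tau S+\mathbb EN)=\tilde O(T^2\tau^{2-\sigma}),$$
and so does INSERT.

*Precision.* The values of $F_I$ and $G_{I,k}$ are rationals with denominator $gc$. So the grids and the test (8) are computed exactly. All weights lie between $2^{-n^{O(1)}}$ and $2^{n^{O(1)}}$, and we store them in floating point with $O(\log n)$ bits for exponent and mantissa. They are sums of products of positive numbers, so no cancellation occurs.

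A sufficiently long mantissa makes all relative errors smaller than any prescribed inverse power of $n$. The same is then true of the total variation error of each random draw, and slices that are not single integers still have relative mass at most $2/\kappa$. These perturbations change only the constants in (4). $\square$

## 5. The final packing algorithm

It remains to turn $\bar x$ into a solution. We may assume $\beta<\frac12$. Since
$$1-\frac1{2-\sigma}=\frac{1+4\delta}{2+9\delta}\ge\frac7{15},$$
we can choose constants $\theta$ and $\beta'$, then $D$, and then $\gamma$ such that
$$\theta<\frac1{2-\sigma},\qquad \frac7{15}<1-\theta<\beta'<\beta,\qquad \max\left\{\theta\left(2-\sigma+\frac2D\right),\frac9{10}\right\}<\gamma<1 .$$
For the moment, assume $m>n^{\varepsilon_0}$, where $\varepsilon_0>0$ is a constant fixed below. Put $T=\lceil m^{\theta/D}\rceil$, so that $\tau=\Theta(m^\theta)$, and put $q=\lceil m^{1/10}\rceil$.

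A list $Z$ of columns will stand for $q$ copies of each of its members. Its *excess* for the budget $B$ is
$$\Delta(Z)=\max\Big\{0,\ \max_i\Big(q\sum_{z\in Z}K(i,z)+M\,d(i)\Big)\Big\}.$$
The excess can be computed in time $\tilde O(|Z|)$. Indeed, the rows split into $O(|Z|+\ell)$ intervals on which the sum is constant and $d$ is non-increasing.

**Theorem 5.1.** *There is a procedure TRIAL$(B)$ which stops after $O(m^\gamma)$ steps and either fails or returns a list $Z$ of $\tilde O(m^{9/10})$ columns with $\Delta(Z)\le m^{\beta'}$. For $\mathrm{opt}\le B\le m$, it fails with probability at most $\frac12$.*

**Proof.** Run FRACTIONAL$(B)$. Its result $\bar x$ has $o(m^\gamma)$ atoms. Apply Theorem 4.2 to $\bar x$ with $S=M/q$, $\kappa=\lceil m^{1/6}\rceil$ and $\rho=1$, obtaining a list $Z$ and a distribution $\mu$. Then compute $\Delta(Z)$. By Theorem 4.3, the total expected time is $\tilde O(T^2\tau^{2-\sigma}+m^{9/10})=o(m^\gamma)$.

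The numbers $q-M\mu(z)$, for $z$ in the list, are non-negative and add up to at most $\tilde O(q\kappa^2)$. For $B\ge\mathrm{opt}$, Theorem 3.3 and (11) therefore give
$$
\begin{aligned}
\mathbb E\,\Delta(Z)&=\tilde O\left(\frac M\tau+\frac M{\sqrt{\kappa S}}+q\kappa^2\right)\\
&=\tilde O\left(m^{1-\theta}+m^{7/15}+m^{13/30}\right)=o(m^{\beta'}).
\end{aligned}
$$
Report failure if the computation exceeds $m^\gamma$ steps or if $\Delta(Z)>m^{\beta'}$. Markov's inequality completes the proof. $\square$

**Theorem 5.2.** *From a list $Z$ with excess $\Delta\le m$ for a budget $B\le m$, a solution with at most $B+\Delta+4\Delta(1+\ln c)+1$ bins can be computed in time $O(n)+\tilde O(|Z|)$.*

**Proof.** Discard the columns with $a=b$. By the first $c$ rows, every position lies in at most $(B+\Delta)/q$ of the intervals $(a,b]$. A greedy sweep colours the intervals with at most this many colours so that intervals of equal colour are disjoint. Open $q$ bins for each colour, and reserve in each of them the slots of all columns of that colour. By the other rows, the number of slots of size at least $s$ is at least
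$$n(s)-\Delta c/\hat s\ \ge\ n(s)-2\Delta c/s. \tag{12}$$

Sort the columns by slot size. Sort the objects by radix sort, which takes linear time by (1). Process the objects by non-increasing weight. Put each into the largest unused slot if there is one in which it fits, and set it aside otherwise. Slots are generated only when needed, so this takes constant time per object.

Fix $s$ and consider the last object of weight at least $s$ that is set aside, if any. Let $s'\ge s$ be its weight. Up to and including this object, at most $n(s')$ objects have been processed, and all slots of size at least $s'$ are occupied. By (12), at most $2\Delta c/s'\le2\Delta c/s$ objects of weight at least $s$ are set aside.

Summing over $s$ bounds the total weight set aside by $2\Delta c(1+\ln c)$. Next Fit packs these objects into at most $4\Delta(1+\ln c)+1$ further bins. Finally, we drop all empty bins. $\square$

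Call this procedure PACK. Instances with $m\le n^{\varepsilon_0}$ are handled by the following standard procedure FEWBINS.

At most $2m^2$ objects are heavier than $c/(2m)$. Pack them with the algorithm of [15], which takes $O(n)$ time if $\varepsilon_0$ is small enough. Add the other objects by Next Fit, passing once through the existing bins before opening new ones. If a new bin is opened, then all bins but the last are filled above $c(1-1/(2m))$. In this case
$$|P|-1<\mathrm{opt}\left(1+\frac1{2m-1}\right)\le\mathrm{opt}+1.$$
Hence FEWBINS uses $\mathrm{opt}+O(\log^2(\mathrm{opt}+1))$ bins in either case.

We arrive at the following program.

```
LINEARPACKING(U, w, c)
  P₀ := result of the algorithm of [4];  m := |P₀|;  P := P₀;
  if m ≤ n^ε₀ then P := FEWBINS(U, w, c)
  else sort U by weight using radix sort;
       lo := 0;  hi := m + 1;
       while hi − lo > 1 do
         B := ⌊(lo + hi)/2⌋;
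         call TRIAL(B) independently ⌈3 log₂ n⌉ times;
         if some call succeeds then Z := its result;  hi := B
                               else lo := B fi od;
       if hi ≤ m then P := PACK(Z) fi fi;
  if |P₀| < |P| then P := P₀ fi;
  return P
```

**Proof of Theorem 2.1.** Both $P_0$ and $P$ are always solutions, and the result has at most $|P_0|$ bins. This gives (2).

The loop makes $O(\log^2n)$ calls of TRIAL, which take $O(m^\gamma\log^2n)=O(n)$ time in the worst case. All other parts take linear time as well.

If $m\le n^{\varepsilon_0}$, then (3) follows from the bound for FEWBINS. Otherwise, consider the loop invariant $lo<\mathrm{opt}$. It holds initially. By Theorem 5.1, an iteration destroys it with probability at most $n^{-3}$. With probability at least $1-1/n$ it therefore holds at the end, and then $hi=lo+1\le\mathrm{opt}\le m$.

In this event $Z$ is defined and has excess at most $m^{\beta'}$ for the budget $hi$. Theorem 5.2 yields
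$$|P|\le\mathrm{opt}+O(m^{\beta'}\log n)=\mathrm{opt}+O(\mathrm{opt}^\beta),$$
because $\log n=O(\log m)$, $\beta'<\beta$ and $m\le\frac32\mathrm{opt}$. $\square$

## 6. Concluding remarks

For polynomially bounded integer data, we have combined linear time and the optimal absolute factor with an additive error that is, with high probability, polynomially smaller than $\sqrt{\mathrm{opt}}$. Faster convolution improves the exponent automatically, down to any value above $\frac7{15}$. The hidden constants are very large, so the simple algorithm of [4] remains the practical choice.

That algorithm only compares sums of weights, whereas we exploit their representation as words. A counting argument of the kind used for sorting shows that comparisons cannot suffice. Let $n=2\nu$ and $c=6\nu+1$, and let $\pi$ be a permutation of $\{1,\dots,\nu\}$. Give small object $i$ the weight $2\nu+i$ and large object $j$ the weight $4\nu+1-\pi(j)$. These two fit together exactly if $i\le\pi(j)$, and $\mathrm{opt}=\nu$.

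In a solution with at most $\nu+\Delta$ bins, at most $2\Delta$ small objects lack a large partner. Let $i_j$ be the partner of large object $j$, or 0 if it has none. The integers $\pi(j)-i_j$ are non-negative and add up to at most $2\Delta\nu$. So one such partition is a solution for at most
$$\binom{(2\Delta+1)\nu}{\nu}\le(e(2\Delta+1))^\nu$$
permutations. Suppose an algorithm learns about the weights only through at most $t$ yes/no tests and achieves the error $\Delta$ with probability at least $\frac12$. Fixing its random bits suitably gives $2^t(e(2\Delta+1))^\nu\ge\nu!/2$. Hence $t=O(n)$ forces $\Delta=\Omega(\mathrm{opt})$.

We leave open whether our algorithm can be derandomized, and whether the error $\mathrm{opt}^{o(1)}$ is attainable in linear time on a word RAM.
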